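# Recovering several neural filters from low-dimensional stimuli: a general position theorem for slices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many degrees of freedom a stimulus ensemble needs in order to reveal the $m$ filters of a linear–nonlinear (LN) neuron. Suppose that the stimuli are bounded and that their empirical distribution converges at a polynomial rate to a distribution $p$ which gives no mass to hyperplanes. The stimuli may be dependent, and $p$ may be singular. If the Hausdorff dimension of $p$ exceeds $m$, we construct estimators of the filter subspace which converge at rate $N^{-1/2}$ and attain the information bound, in any fixed ambient dimension. This holds for every real-analytic $(0,1)$-valued nonlinearity that is not constant along any direction, and almost every choice of filters. It also holds for almost every subspace and an open dense set of smooth $(0,1)$-valued nonlinearities. If the dimension of $p$ is less than $m$, then for almost every subspace no estimator attains this rate locally uniformly. The main tool is a theorem about arbitrary finite measures. If a measure gives no mass to hyperplanes, then in almost every direction the non-atomic part of almost every slice gives no mass to any proper affine subspace of the slicing plane.

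## 1. Introduction

An experimenter who shows a neuron natural images or sounds gives up control of the stimulus distribution. Do the spikes still reveal which features drive the cell? We study this question for the LN model

$$p(\text{spike}\,|\,x)=F(x)=f(Ax),\qquad x\in X=\mathbb R^d. \tag{1}$$

The $m<d$ rows of $A$ are the filters and $f$ is an unknown nonlinearity. The object to be estimated is the subspace $K$ spanned by the filters.

Paninski (2003) showed that the spike-triggered average and covariance can be biased unless the stimulus distribution is highly symmetric. He introduced a $\phi$-divergence estimator which needs no symmetry (see also Sharpee *et al* 2004), and proved it consistent when the stimuli have a nonzero density on $X$. There is a large statistical literature on $N^{-1/2}$ estimation in such models (Ichimura 1993, Klein and Spady 1993, Dalalyan *et al* 2008, Ma and Zhu 2013, Yuan *et al* 2023; see Bruna and Hsu 2025 for a survey). The results known to us either require the stimuli to fill out $X$ in some sense, or include among their hypotheses that $K$ is identifiable and that an information matrix is nonsingular.

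For natural signals these hypotheses are in doubt. High-contrast image patches concentrate near a surface (Carlsson *et al* 2008), and the intrinsic dimension of image databases has been estimated at a few dozen (Pope *et al* 2021). Stimuli synthesized from a few latent variables have no density at all. On such an ensemble the coordinates obey many nonlinear constraints, so an error in the filters might be hidden by a change in $f$. It is far from evident that a two-parameter family of images can determine a filter with thousands of coefficients at the parametric rate.

We show that it typically can, and that the critical number of degrees of freedom is $m$, regardless of $d$. Suppose that bounded stimuli equidistribute, at a polynomial rate, according to a distribution with no mass on hyperplanes and with dimension greater than $m$. Then almost every set of filters can be estimated efficiently, for any nondegenerate analytic $f$ with values in $(0,1)$. The same holds for generic smooth $f$ (theorem 7). Below dimension $m$, the information about almost every $K$ is zero (theorem 8).

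The argument has three parts. The first is geometric. The information bound in appendix A.4 of Paninski (2003) involves the covariance of the stimulus on the slices where the filter outputs are held fixed. Classical theory gives the dimension of these slices, but a slice of dimension $0.1$ could lie in a line, and we need it to span all $d-m$ available directions. We prove that typical slices do. The second part excludes distant subspaces which explain the responses equally well; for $m\geqslant2$ these can exist even when the information is nonsingular. The third part constructs an estimator which needs neither a stimulus density nor independent stimuli.

## 2. Notation; outline

The stimuli $x_1,x_2,\dots$ lie in the closed unit ball $\mathbb B$ of $X$. Given the stimuli, the spikes $s_i\in\{0,1\}$ are independent with means $F(x_i)$. Throughout, $F$ is smooth (that is, $C^\infty$) with values in $(0,1)$. Let $p_N$ be the empirical distribution of the first $N$ stimuli. We assume that, for some probability measure $p$ and some $0<\kappa\leqslant 1/(d+2)$,

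$$d_W(p_N,p)\equiv\sup_{\mathrm{Lip}(\psi)\leqslant1}\Big|\int\psi\,\mathrm d(p_N-p)\Big|=O(N^{-\kappa}). \tag{2}$$

For random stimuli the bound is required in probability. Independent stimuli satisfy it with $\kappa=1/(d+2)$. A partition of unity shows that it also holds, for some $\kappa$, for any stationary movie in which correlations of Lipschitz functions decay uniformly at a polynomial rate. The estimators use $m$ and $\kappa$, but not $p$.

A *flat* is an affine subspace, and a measure *charges* a set if it gives it positive mass. 'Almost every $K$' refers to the invariant measure on the space $\mathcal G_m(X)$ of $m$-dimensional subspaces. We write $x=(z,u)\in K\oplus K^\perp$, with $z=P_Kx$. For a finite measure $\mu$, the projection of $\mu$ onto $K$ is $\mu_K$. The *slice* $\mu_{K,z}$ is the conditional distribution of $x$ given $z$.

The dimension $\dim p$ is the least Hausdorff dimension of a Borel set of full measure. We call $p$ **$m$-rich** if there is a nonzero measure $q\leqslant p$ which charges no hyperplane and satisfies

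$$\int|x-x'|^{-m}\,\mathrm dq(x')<\infty\qquad\text{for $q$-almost every }x. \tag{3}$$

*If $p$ charges no hyperplane and $\dim p>m$, then $p$ is $m$-rich.* Indeed, for some $s>m$ and $C$, the points $x$ with $p(B(x,r))\leqslant Cr^s$ for all $r$ form a set of positive measure (Falconer 1997, chapter 10). The restriction of $p$ to this set serves as $q$.

As in Paninski (2003), $\mathrm{Error}(\hat K)$ is the largest canonical angle between $\hat K$ and the true subspace. Subspaces near $K$ have the form $K_B=\{a+B^ta:a\in K\}$, for linear maps $B:K^\perp\to K$. We call $B$ the coordinate of $K_B$. For any polynomial map $\varphi:K\to K^\perp$,

$$F_{B,\varphi}(x)=F\big(z+Bu-B\varphi(z+Bu)\big) \tag{4}$$

is an LN model with subspace $K_B$. The role of $\varphi$ is to adjust the nonlinearity so as to hide the change of filters. The best adjustment approximates $\bar u(z)=E_p(u\,|\,z)$, and it leaves the information

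$$I(B)=\int w(z)\,\big\langle\nabla F(z),B(u-\bar u(z))\big\rangle^2\,\mathrm dp,\qquad w=\frac1{F(1-F)}. \tag{5}$$

We also write $I$ for the symmetric operator of this quadratic form. For $m=1$ it is the matrix $I_{\mathcal F_1}$ of Paninski (2003).

Section 3 treats slices and the nonsingularity of $I$. Section 4 treats identifiability. Section 5 gives the estimator and the main convergence theorem, and section 6 gives lower bounds. Proofs are collected in the appendix.

## 3. Slices of a stimulus distribution

We begin with two facts which go back to Marstrand (1954); see Mattila (1995, chapters 9 and 10).

**Lemma 1.** *Let $\mu$ be a finite Borel measure on $X$. The following hold for almost every $K$.*

*(i) Almost every slice over the singular part of $\mu_K$ is a point mass.*

*(ii) If $\mu$ satisfies (3), then $\mu_K$ is absolutely continuous and almost every slice is non-atomic.*

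The next theorem describes the shape of the slices. It makes no assumption about dimension.

**Theorem 2 (General position).** *Let $\mu$ be a finite Borel measure on $\mathbb R^d$ which charges no hyperplane, and let $1\leqslant m<d$. For almost every $K\in\mathcal G_m(X)$ and $\mu_K$-almost every $z$, the non-atomic part of $\mu_{K,z}$ charges no proper flat of $z+K^\perp$.*

So once a typical slice has a non-atomic part, however thin, no further linear feature of the stimulus is constant on it.

**Corollary 3 (Positive information).** *Let $p$ be $m$-rich, with $q$ as in (3). For almost every $K$, the operator $I$ is nonsingular for every $F$ whose gradients on the support of $q_K$ span $K$.*

Theorem 2 is an analogue, for measures, of the general position theorem for hyperplane sections of algebraic curves (Arbarello *et al* 1985, chapter III). We borrow from that theory the device of projecting from a typical point of the object being sliced. The induction starts from a form of the projection theorem of Besicovitch (1939). Tasso (2022, 2025) has proved closely related criteria for rectifiability in terms of atomic slices.

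The closest results on the flats spanned by fractals are the continuum Beck theorems of Orponen *et al* (2024), Ren (2023) and Bright *et al* (2025). The last of these also uses induction by radial projection. Its theorem 4.1 implies that, if a set carries a Frostman measure of exponent greater than $m$ which charges no hyperplane, then the $(d-m)$-flats spanned by the set have full Hausdorff dimension. Theorem 2 shows that they have positive measure, and that they include almost every slice in almost every direction. The discretized projection estimates behind those papers may offer another route to theorem 2 for Frostman measures. Our proof does not use them.

Two remarks indicate why the theorem needs more than the usual averaging over directions. First, it is false over the complex numbers. A Gaussian measure on $\mathbb R^3\subset\mathbb C^3$ charges no complex plane, yet its slices by typical complex planes lie on real lines.

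Second, it implies the theorem of Edgar and Miller (2003) and Bourgain (2003) that a Borel subring $E\subset\mathbb R$ of positive dimension is all of $\mathbb R$. For large $d$, the set $E^d$ carries a product of non-atomic measures which satisfies (3) with $m=1$. Hence some points $x_1,\dots,x_d\in E^d$ span a hyperplane onto whose normal $E^d$ projects with positive length. The numbers $\det(x_1-x,\dots,x_d-x)$, $x\in E^d$, then form a subset of $E$ of positive length. An additive subgroup of positive length is $\mathbb R$.

## 4. Identifiability

We say that $K$ is *identifiable among $C^1$ models* if the following holds. Whenever $V\in\mathcal G_m(X)$, the function $G=G\circ P_V$ is $C^1$ on $\mathbb B$, and $G=F$ on the support of $p$, we have $V=K$. *Identifiability among analytic models* is the same condition for $G$ real-analytic near $\mathbb B$. Either condition also excludes models of its class with fewer than $m$ filters.

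Richness of $p$ cannot give identifiability for all neurons.

**Example (Exceptional filters).** Let $x=(t,t^2,y)$, with $(t,y)$ uniform on $[1/4,1/2]^2$. This ensemble is 1-rich, but any function of the first coordinate is also a function of the second.

**Example (Exceptional nonlinearities).** Let $p$ be uniform on the unit sphere of $\mathbb R^4$, as after contrast normalization. This ensemble is 2-rich. For every plane $K$, an energy model $\psi(|P_Kx|^2)$ agrees on the sphere with $\psi(1-|P_{K^\perp}x|^2)$. Thus $K$ cannot be distinguished from $K^\perp$, although $I$ is nonsingular when $\psi'>0$.

Both failures are atypical.

**Theorem 4 (Smooth nonlinearities).** *Let $p$ be $m$-rich, and put $l=m(d-m)+1$. For almost every $K$ there are distinct points $z_1,\dots,z_l\in K$ and a nonzero polynomial $P$ on $K^l$ with the following property. If*

$$P\big(\nabla F(z_1),\dots,\nabla F(z_l)\big)\neq0, \tag{6}$$

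*then $K$ is identifiable among $C^1$ models and $I$ is nonsingular. For $m=1$ the same conclusion holds whenever $\nabla F\ne0$ Lebesgue-almost everywhere.*

Condition (6) holds on an open dense set of smooth nonlinearities. The functional forms used in practice, such as the energy model, need not be generic. For analytic forms we can place all the genericity in the filters.

**Theorem 5 (Analytic nonlinearities).** *Let $p$ be $m$-rich. Let $f:\mathbb R^m\to(0,1)$ be real-analytic and not constant along any direction. For Lebesgue-almost every $m\times d$ matrix $A$, the subspace $K$ of model (1) is identifiable among analytic models and $I$ is nonsingular.*

The proof differentiates a supposed second representation with respect to the filters. This idea comes from Terracini's lemma and its use in uniqueness problems for secant varieties (Chiantini and Ciliberto 2002).

## 5. An efficient estimator

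### 5.1. Construction

The estimator has a global step and a local step.

For integers $R\geqslant2$, let $\mathcal M_R$ be the set of pairs $(V,G)$ with $V\in\mathcal G_m(X)$ and $G=G\circ P_V$ a $C^1$ function on $\mathbb B$ such that

$$R^{-1}\leqslant G\leqslant1-R^{-1},\qquad|\nabla G|\leqslant R,\qquad\mathrm{Lip}(\nabla G)\leqslant R.$$

In the *analytic version* of the estimator we also require $G$ to be smooth, with $|D^jG|\leqslant R^jj!$ for all $j\geqslant3$. In both versions $\mathcal M_R$ is compact under $C^1$ convergence.

*Global step.* Put $n=\lfloor N^{1/2}\rfloor$. Choose $R$ and $(\tilde K,\tilde G)\in\mathcal M_R$ to minimize

$$\frac1n\sum_{i\leqslant n}\big(s_i-G(x_i)\big)^2+N^{-\kappa/3}R. \tag{7}$$

*Local step.* Put $\delta=N^{-\kappa/7}$ and $h=N^{-\kappa/8}$, and fix an integer $r>4/\kappa$. Write $x=(\tilde z,\tilde u)\in\tilde K\oplus\tilde K^\perp$. For $B:\tilde K^\perp\to\tilde K$, put $z_B=\tilde z+B\tilde u$. Partition $\tilde K$ into cubes of side $h$. Let $\mathcal S_B$ be the space of functions which, for $\tilde z$ in any one cube, are polynomials of degree less than $r$ in $z_B$. Let $\Pi_B$ be the projection onto $\mathcal S_B$ for the empirical inner product

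$$(a,b)_N=\frac1N\sum_{n<i\leqslant N}\frac{a_ib_i}{\tilde G(x_i)(1-\tilde G(x_i))}.$$

Working entry by entry, define

$$Z_B=(1-\Pi_B)\big(\nabla\tilde G\,\tilde u^t\big),\qquad S(B)=(Z_B,s)_N,\qquad J(B)=(Z_B,Z_B)_N.$$

Thus $S$ is a score and $J$ is the Gram matrix of the entries of $Z_B$. Let $B^*$ minimize $|S(B)|$ over the points with $|B|\leqslant\delta$ of a cubic lattice of mesh $N^{-1/2}$. The estimate $\hat K$ is the subspace whose coordinate relative to $\tilde K$ is

$$B^*+J(B^*)^{-1}S(B^*).$$

The correction is omitted if $J(B^*)$ is singular.

Removing a nuisance function by piecewise polynomials is familiar from partly linear models (Chen 1988), and the lattice followed by a Newton step is due to Le Cam. The new difficulty is that $\bar u$ is merely measurable, and that the slices of a singular distribution need not vary continuously with the subspace.

### 5.2. Asymptotics

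**Theorem 6 (Convergence rate).** *Assume (2), and suppose that*

*(a) $K$ is identifiable among $C^1$ models;*

*(b) $I$ is nonsingular;*

*(c) almost every slice over the singular part of $p_K$ is a point mass.*

*Then the coordinate $\hat B$ of $\hat K$ relative to $K$ satisfies*

$$N^{1/2}\hat B\ \Rightarrow\ \mathcal N(0,I^{-1}). \tag{8}$$

*The same limit holds for $N^{1/2}(\hat B-B_N)$ under the alternatives $F_{B_N,\varphi}$, where $B_N=N^{-1/2}B$ and $B,\varphi$ are fixed. If $F$ is analytic and the analytic version is used, identifiability among analytic models suffices in (a).*

Combining this with sections 3 and 4 gives our main statistical result.

**Theorem 7 (Efficient recovery above dimension $m$).** *Assume (2), and let $p$ be $m$-rich; for instance, let $p$ charge no hyperplane and have $\dim p>m$.*

*(i) Let $f:\mathbb R^m\to(0,1)$ be real-analytic and not constant along any direction. For almost every $A$, the analytic version of $\hat K$ satisfies (8).*

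*(ii) For almost every $K$, the estimator $\hat K$ satisfies (8) for an open dense set of smooth nonlinearities.*

In the notation of Paninski (2003), read as statements about limiting distributions, $\beta=0$ and $\gamma=1/2$. For $m=1$ the root-mean-square constant is $\alpha=(\mathrm{trace}\,I^{-1})^{1/2}$.

One might worry that real filters, being adapted to natural signals, fall in the exceptional set. The experimenter can remove this possibility. Draw a single $d\times d$ matrix $L$ from any density, concentrated as close to the identity as desired, and present $Lx_i$ in place of $x_i$. As a function of $x$, the cell now has filter matrix $AL$. This matrix has an absolutely continuous law whenever $A$ has rank $m$. So for *every* such $A$ and every $f$ as in (i), with probability one, (8) holds for the subspace $L^tK$. Applying $(L^t)^{-1}$ recovers $K$ at rate $N^{-1/2}$.

## 6. Lower bounds

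Fix a neighbourhood of $F$ in $C^j(\mathbb B)$, for any $j$, and let $\mathcal F$ be the set of smooth $m$-filter models in it. If $F$ is analytic, $\mathcal F$ may be restricted to analytic models.

**Theorem 8 (Local lower bounds).** *Assume (2).*

*(i) If $I$ is nonsingular, then for every bounded, continuous, bowl-shaped loss $\ell$,*

$$\liminf_{N\to\infty}\ \inf_{\hat B}\ \sup_{\mathcal F}E\,\ell\big(N^{1/2}(\hat B-B)\big)\geqslant E\,\ell(\zeta),\qquad\zeta\sim\mathcal N(0,I^{-1}),$$

*where $B$ is the coordinate of the true subspace.*

*(ii) If $I$ is singular, then for every $t>0$,*

$$\liminf_{N\to\infty}\ \inf_{\hat K}\ \sup_{\mathcal F}\Pr\big(\mathrm{Error}(\hat K)>tN^{-1/2}\big)\geqslant\tfrac12.$$

*(iii) If $\dim p<m$, then $I=0$ for almost every $K$ and every $F$.*

Part (i) is the usual semiparametric bound (Klein and Spady 1993, Paninski 2003, Ma and Zhu 2013). We include it to confirm that the covariance in (8) remains optimal for singular, dependent stimuli. Parts (ii) and (iii) show that the threshold in theorem 7 cannot be lowered.

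## 7. Conclusion and open questions

For typical neurons, and ensembles which charge no hyperplane, the parametric rate depends on a comparison of two numbers: the dimension of the ensemble and the number of filters. The ambient dimension affects the constant but not the threshold.

We have not decided the case $\dim p=m$, and dimension alone cannot decide it. In the plane, a circle gives positive information about a monotone neuron in every direction, while a short arc gives none in an open set of directions. Our results are asymptotic with $d$ fixed, and we give no lower bound on the smallest eigenvalue of $I$. The global step is a non-convex search, for which we claim no efficient algorithm. A quantitative version of theorem 2 would show how long an experiment with a given natural ensemble must run.

## Appendix A. Proofs

### A.1. Slices

We use the standard differentiation theory of measures (Mattila 1995, chapter 2). For $\mu_K$-almost every $z$, the density

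$$\rho_K(z)=\lim_{\delta\to0}\frac{\mu_K(B(z,\delta))}{\mathrm{vol}\,B(z,\delta)}$$

exists in $(0,\infty]$, and it is infinite exactly on the singular part. The normalized restrictions of $\mu$ to $P_K^{-1}B(z,\delta)$ converge weakly to $\mu_{K,z}$. These limits provide versions which are jointly Borel in $(K,z)$.

A probability measure on a $j$-flat charges a proper subflat if and only if $j+1$ independent points drawn from it are affinely dependent with positive probability. This property is therefore Borel, which justifies the uses of Fubini's theorem below. Finally, if $\nu\ll\mu$, then $\nu_{K,z}\ll\mu_{K,z}$ for $\nu_K$-almost every $z$.

*Proof of lemma 1.* The set of $K$ with $|P_Kv|\leqslant\delta$ has measure at most $C(\delta/|v|)^m$. By Fatou's lemma, for $\mu$-almost every $x$ and every open set $O$,

$$\int\rho_K(P_Kx)\,\mu_{K,P_Kx}(O)\,\mathrm dK\leqslant C\int_O|x-x'|^{-m}\,\mathrm d\mu(x'),$$

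with the convention $\infty\cdot0=0$. For $O=\{x':|x'-x|>\epsilon\}$ the right side is finite, which gives (i). Under (3), let $O$ shrink to $\{x\}$. This shows that almost no slice has an atom. By (i), there is then no singular part. □

For $m=1$ we write hyperplanes as $H=\{x:\langle k,x\rangle=t\}$ with $|k|=1$, and use the notation $\mu_{k,t}$ and $\rho_k(t)$. A *curve* means an embedded one-dimensional $C^1$ submanifold. Theorem 2 rests on three lemmas. The first follows the cone method of Besicovitch (1939) and Federer (1969, section 3.3). We prove it here because we cannot assume that whole slices are atomic.

**Lemma A1.** *Let $\nu$ be a finite measure on $\mathbb R^2$ which charges no curve. For almost every $k$, almost every slice over the absolutely continuous part of $\nu_k$ is non-atomic.*

*Proof.* Regard $k$ as an angle modulo $\pi$. Fix a point $y$. For $i\geqslant0$, let $D_i=\{y':2^{-i-1}<|y'-y|\leqslant2^{-i}\}$. Let $\Psi_i$ be the image of $2^i\nu|_{D_i}$ under the map taking $y'$ to the direction normal to $y'-y$. For $0<\eta\leqslant1$ and $\delta=2^{-i}\eta$,

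$$a_i(y,k,\eta)\equiv\frac{\Psi_i([k-\eta,k+\eta])}{2\eta}\leqslant\frac{\nu\{y'\in D_i:|\langle k,y'-y\rangle|\leqslant\delta\}}{2\delta}.$$

As $\eta\to0$, the upper limit of the right side is at most $\rho_k(t)\nu_{k,t}(\overline{D_i})$, where $t=\langle k,y\rangle$. Hence for every $k$, and $\nu$-almost every $y$ with $\rho_k(t)<\infty$,

$$\sup_{i,\eta}a_i<\infty,\qquad\lim_{i\to\infty}\limsup_{\eta\to0}a_i=0. \tag{9}$$

*Step 1: uniformity across scales.* We claim that for each $y$, almost every $k$ satisfying (9) also satisfies

$$\lim_{j\to\infty}\ \limsup_{\eta\to0}\ \sup_{i\geqslant j}a_i=0. \tag{10}$$

Fix $\epsilon>0$. Up to a null set, these $k$ are covered by countably many compact sets $E$ on each of which, for some $R$ and $j$, we have $\sup_{i,\eta}a_i\leqslant R$ and $\limsup_\eta a_i\leqslant\epsilon$ for all $i\geqslant j$. Let $k\in E$ be a density point of $E$, and let $J=[k-\eta,k+\eta]$.

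The bound on derivatives gives $\Psi_i(J\cap E)\leqslant\epsilon|J|$ for $i\geqslant j$. Each component of $J\setminus E$ has an endpoint in $E$, so its $\Psi_i$-measure is at most $2R$ times its length. Therefore

$$\sup_{i\geqslant j}a_i\leqslant\epsilon+2R\,|J\setminus E|/|J|.$$

The right side tends to $\epsilon$, which proves the claim. By Fubini's theorem, for almost every $k$, (10) holds at $\nu$-almost every $y$ over the absolutely continuous part. Fix such a $k$ and use it as the horizontal axis.

*Step 2: atoms produce a curve.* Suppose that the conclusion fails for this $k$. Measurable selection and Lusin's theorem give a compact set $T$ of positive length, a continuous function $v$ on $T$ and $a>0$ such that

$$a\leqslant\rho_k(t)\,\nu_{k,t}\{(t,v(t))\}<\infty\qquad(t\in T).$$

So the graph of $v$ over any Borel set $T'\subset T$ has $\nu$-measure at least $a|T'|$. Put $\epsilon=a/200$. By (10), after shrinking $T$ there are $j$ and $\eta_0\leqslant1$ such that the graph has diameter at most $2^{-j}$, and $a_i(y,k,\eta)\leqslant\epsilon$ for all $y$ on the graph, $i\geqslant j$ and $\eta\leqslant\eta_0$.

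Let $J$ be an interval of length $b$ with $|T\cap J|\geqslant b/2$, centred at a density point of $T$. Let $\omega$ be the oscillation of $v$ on $T\cap J$, attained at the graph points $y_1,y_2$. Suppose that $\eta\equiv2b/\omega\leqslant\eta_0$.

Every graph point over $J$ is at vertical distance at least $\omega/2$ from $y_1$ or from $y_2$. It therefore lies within distance $2\omega$ of that point, and within angle $\eta$ of the vertical through it. The annuli involved have $i\geqslant j$ and $2^{-i}<4\omega$. Summing over them and over the two centres gives

$$ab/2\leqslant2\cdot8\omega\cdot2\eta\epsilon=64\,\epsilon b,$$

which is false. Hence $\omega\leqslant2b/\eta_0$ for all small $b$.

Thus $v$ is pointwise Lipschitz, relative to $T$, at almost every point of $T$. It is then Lipschitz on a subset of positive length, and agrees with a $C^1$ function on a further subset of positive length (Federer 1969, 3.1.16). So $\nu$ charges a curve, a contradiction. □

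For $x_0\in\mathbb R^d$, let $\pi_{x_0}(x)=(x-x_0)/(x-x_0)_d$. This is the central projection from $x_0$ onto a copy of $\mathbb R^{d-1}$. It is defined off the horizontal hyperplane through $x_0$.

**Lemma A2.** *Let $d\geqslant3$, and let the finite measure $\mu$ charge no hyperplane and no curve. For $\mu$-almost every $x_0$, the image of $\mu$ under $\pi_{x_0}$ charges no hyperplane and no curve.*

*Proof.* The preimage of a hyperplane lies in a hyperplane, so only curves need attention. For $j=0,1,\dots,d$ in turn, remove a countable union of $j$-dimensional $C^1$ submanifolds of maximal remaining mass. This writes $\mu=\sum_i\mu_i$, where $\mu_i$ is carried by a manifold $M_i$ and charges no manifold of smaller dimension. By hypothesis, $\dim M_i\geqslant2$ whenever $\mu_i\ne0$.

The kernel of $D\pi_{x_0}(y)$ is spanned by $y-x_0$. If $\dim M_i=d$, the differential has rank $d-1\geqslant2$. If $\dim M_i<d$, the flat $y+T_yM_i$ is $\mu$-null, so for almost every $x_0$ the differential is injective on $T_yM_i$. By Fubini's theorem, for almost every $x_0$ and every $i$, the map $\pi_{x_0}|_{M_i}$ has rank at least two at $\mu_i$-almost every $y$.

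Near such a $y$, write a given curve as the zero set of a submersion $\Phi$. The kernel of $D\Phi$ is a line, so $\Phi\circ\pi_{x_0}$ has nonzero differential along $M_i$. Its zero set in $M_i$ therefore lies locally in a manifold of smaller dimension, which is $\mu_i$-null. □

An *incidence law* is the law $Q$ of a random pair $(x,H)$, with $x$ in the hyperplane $H$, such that

1. the law of $H$ is absolutely continuous on the space of hyperplanes;
2. given $x$, the law of $H$ is absolutely continuous on the hyperplanes through $x$.

Write $Q_H$ for the conditional law of $x$ given $H$.

**Lemma A3.** *Let $d\geqslant2$, and let $Q$ be an incidence law whose $x$-marginal $\mu$ charges no hyperplane and no curve. Then almost surely $Q_H$ charges no $(d-2)$-flat.*

*Proof.* Condition 2 says that $Q\ll\mu(\mathrm dx)\,\mathrm dk$. Together with condition 1, this gives

$$Q_H\ll\mu_{k,t}\ \text{ almost surely},\qquad\text{law}(H)\ll\rho_k(t)\,\mathrm dt\,\mathrm dk. \tag{11}$$

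For $d=2$ the result now follows from lemma A1. Let $d\geqslant3$, and assume the result in dimension $d-1$.

Average $Q$ with the incidence law in which $x$ is standard Gaussian and $k$ is uniform. This preserves the hypotheses, and the new conditional laws dominate the old ones. So we may assume that $Q_H$ is never a point mass.

*Two points on a slice.* Draw $H$, and then draw $x_0,x_1$ independently from $Q_H$. By (11), the law of the triple is absolutely continuous with respect to

$$\Theta=\mu_{k,t}(\mathrm dx_0)\,\mu_{k,t}(\mathrm dx_1)\,\rho_k(t)^2\,\mathrm dt\,\mathrm dk.$$

For Lebesgue-almost every $t$, the measure $\rho_k(t)\mu_{k,t}$ is the weak limit of $(2\delta)^{-1}\mu$ restricted to $\{|\langle k,x\rangle-t|\leqslant\delta\}$. Let $\psi(x_0,x_1,k)\geqslant0$ be continuous, with compact support in $\{x_0\neq x_1\}$. Fatou's lemma, integration in $t$ and dominated convergence give

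$$\begin{aligned}\int\psi\,\mathrm d\Theta&\leqslant\liminf_{\delta\to0}\frac1{2\delta}\iiint\psi\,1\{|\langle k,x_0-x_1\rangle|\leqslant2\delta\}\,\mathrm dk\,\mathrm d\mu\,\mathrm d\mu\\&=c_d\iint|x_0-x_1|^{-1}\int\psi\,\mathrm d\sigma_{x_0,x_1}\,\mathrm d\mu\,\mathrm d\mu,\end{aligned}$$

where $\sigma_{x_0,x_1}$ is the uniform law on hyperplanes through both points. Now condition the triple on the event $x_0\ne x_1$. Its law then satisfies

$$\text{law}(x_0,x_1,H)\ll\mu(\mathrm dx_0)\,\mu(\mathrm dx_1)\,\sigma_{x_0,x_1}(\mathrm dH). \tag{12}$$

The law of $(x_0,H)$ is equivalent to $Q$, because $Q_H(\{x_0\})<1$. Given $(x_0,H)$, the point $x_1$ has law $Q_H(\cdot\,|\,x\neq x_0)$.

*Projection from one of them.* Fix a typical $x_0$. The map $\pi=\pi_{x_0}$ identifies the non-horizontal hyperplanes through $x_0$ with the hyperplanes of $\mathbb R^{d-1}$, smoothly and preserving incidence. Given $x_0$, the pair $(\pi x_1,\pi H)$ has an incidence law. Indeed, condition 1 for this pair follows from condition 2 for $Q$, and condition 2 follows from (12). By (12) and lemma A2, the law of $\pi x_1$ charges no hyperplane and no curve.

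The induction hypothesis therefore shows that, for $Q$-almost every $(x_0,H)$,

$$Q_H(L\setminus\{x_0\})=0\quad\text{for every $(d-2)$-flat $L\subset H$ through }x_0. \tag{13}$$

Fix $H$ such that (13) holds for $Q_H$-almost every $x_0$. Suppose that $Q_H$ had an atom $y$. Since $Q_H$ is not a point mass, we could choose such an $x_0\neq y$ and a flat $L$ through both points, contradicting (13). So $Q_H$ is non-atomic. If it charged a $(d-2)$-flat $L$, we could choose such an $x_0$ in $L$, again contradicting (13). □

*Proof of theorem 2.* First let $m=1$. Split $\mu$ into its restriction to a countable union of curves and a remainder $\mu'$ which charges no curve. The slices split accordingly.

For almost every $k$, the tangent to each of these curves is not orthogonal to $k$ at $\mu$-almost every point of the curve. A hyperplane normal to $k$ contains only countably many such points. So the first part of $\mu$ contributes only atoms to the slices.

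Over the singular part of $\mu'_k$, the slices of $\mu'$ are point masses, by lemma 1. The restriction of $\mu'(\mathrm dx)\,\mathrm dk$ to the pairs lying over the absolutely continuous part is either zero or a multiple of an incidence law with $Q_H=\mu'_{k,t}$. Lemma A3 completes the case $m=1$.

For $m>1$, write $K=\mathbb Rk\oplus K'$, with $k$ uniform and $K'$ uniform in $\mathcal G_{m-1}(k^\perp)$. Condition first on $\langle k,x\rangle$ and then on $P_{K'}x$. Almost every slice at the first stage is the sum of an atomic measure and a measure which charges no hyperplane of its $(d-1)$-dimensional ambient flat. The first summand has atomic slices. The theorem for $(d-1,m-1)$ applies to the second. Induction and Fubini's theorem finish the proof. □

*Proof of corollary 3.* By lemma 1 and theorem 2, for almost every $K$ almost every slice of $q$ charges no proper flat. If $I(B)=0$, then $\langle B^t\nabla F(z),u\rangle$ is almost surely constant on almost every slice of $p$, and hence of $q$. So $B^t\nabla F=0$ holds $q_K$-almost everywhere, and by continuity on the support of $q_K$. Therefore $B=0$. □

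### A.2. Identifiability

Let $\nu$ be a nonzero finite measure on a Euclidean space. A *minimal $C^1$ carrier* of $\nu$ is a connected $C^1$ submanifold $M$ of least dimension with $\nu(M)>0$. Minimal analytic carriers are defined in the same way. Minimality has two consequences.

**(M1)** In the $C^1$ case, a $C^1$ function which vanishes $\nu$-almost everywhere has gradient normal to $M$ at every point of $M$ in the support of $\nu|_M$. Otherwise its zero set near that point would be a manifold of smaller dimension and positive mass.

**(M2)** In the analytic case, let $O\subset M$ be connected and open, with $\nu(O)>0$. An analytic function on $O$ which vanishes $\nu$-almost everywhere vanishes identically. Otherwise its zero set would be covered by countably many analytic manifolds of smaller dimension.

A measure satisfying (3) charges no set of finite $m$-dimensional Hausdorff measure (Mattila 1995, theorem 8.7). Its carriers therefore have dimension greater than $m$.

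*Proof of theorem 4.* Replace $q$ by its restriction to a minimal $C^1$ carrier $M$. For almost every $K$, the measure $q_K$ is absolutely continuous, and $q$-almost every $x$ has the following properties:

- $x\in M\cap\mathrm{supp}\,q$, and the projection $P_T$ onto $T=T_xM$ is injective on $K$;
- the slice of $q$ through $x$ charges no proper flat, and its support contains $x$ and lies in $\mathrm{supp}\,q$.

The first follows from Fubini's theorem, and the second from lemma 1 and theorem 2. Call such points *good*.

At a good point, choose $x_\nu\to x$ in the support of the slice so that any $d-m$ of the differences $x_\nu-x$ are linearly independent. Pass to a subsequence along which their directions converge to a unit vector $e_1$. Pass to a further subsequence along which the directions of their components orthogonal to $e_1$ converge to $e_2$, and so on. We obtain an orthonormal basis $e_1,\dots,e_{d-m}$ of $K^\perp$ with

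$$x_\nu-x=\sum_ic_{\nu,i}e_i,\qquad c_{\nu,i}>0,\qquad c_{\nu,i+1}/c_{\nu,i}\to0.$$

For $V\in\mathcal G_m(X)$ with $V\neq K$, let $e(V)$ be the first $e_i$ which is not orthogonal to $V$. The direction of $P_V(x_\nu-x)$ then converges to that of $P_Ve(V)$.

Suppose that $G=G\circ P_V$ is $C^1$ and equals $F$ on $\mathrm{supp}\,p$. Then $G(P_Vx_\nu)=G(P_Vx)$ for all $\nu$, so $\nabla G(x)\in V\cap e(V)^\perp$. By (M1), $P_T\nabla F(x)=P_T\nabla G(x)$. Hence

$$\nabla F(x)\in E_x(V)\equiv\{a\in K:P_Ta\in P_T(V\cap e(V)^\perp)\}. \tag{14}$$

This subspace has dimension at most $m-1$. It depends semialgebraically on $V$, and does not depend on $F$ or $G$.

Choose good points $x^1,\dots,x^l$ with distinct projections $z_1,\dots,z_l$. The set

$$\bigcup_{V\ne K}E_{x^1}(V)\times\dots\times E_{x^l}(V)\subset K^l$$

is semialgebraic, of dimension at most $m(d-m)+l(m-1)<lm$. It therefore lies in the zero set of a nonzero polynomial (Bochnak *et al* 1998, chapter 2). Let $P$ be the product of this polynomial with the determinant of the first $m$ arguments. Then (6) excludes every $V\ne K$ by (14), and makes $I$ nonsingular by corollary 3.

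For $m=1$, (14) says that $\nabla F(x)=0$ at every good point. Since $q_K$ is absolutely continuous, this gives the last assertion. □

*Proof of theorem 5.* No directional derivative of $f$ vanishes on a set of positive Lebesgue measure. So lemma 1 and corollary 3 show that $I$ is nonsingular for almost every $A$.

Let $M$ be a minimal analytic carrier of $q$. It has dimension greater than $m$ and lies in no hyperplane.

*Step 1: an analytic family of competitors.* Suppose that $A$ has rank $m$ and that $K$ is not identifiable, with competitor $(V,G)$. By (M2), $F=G$ on a nonempty open subset of $M$. Let $j\in\{1,\dots,m\}$ be the maximal rank of $P_V$ on the tangent spaces of $M$. Choose a $j\times d$ matrix $C$, with rows in $V$, which attains this rank. The pair $(A,C)$ has the following properties.

(α) The matrix $A$ has rank $m$. The matrix $C$ has rank $j$ on some tangent space of $M$, and its row space does not contain that of $A$.

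(β) $\mathrm d f(Ax)\wedge\mathrm d(Cx)_1\wedge\dots\wedge\mathrm d(Cx)_j=0$ on $M$.

Here (β) holds first on the open subset, and then on all of $M$ by analyticity. Condition (α) is open. Condition (β) is a family of analytic equations in $(A,C)$, indexed by the points of $M$.

Suppose that the theorem fails. Then for some $j$ the matrices $A$ admitting such a $C$ form a set of positive measure. Select $C$ as a Borel function of $A$, and lift a finite measure equivalent to Lebesgue measure to the graph of this function. Let $\Sigma$ be a minimal analytic carrier of the lifted measure. By (M2), (β) holds on all of $\Sigma$. By Sard's theorem, the projection $(A,C)\mapsto A$ is a submersion on $\Sigma$ at some point of the graph. A local section gives an analytic map $A\mapsto C(A)$ which satisfies (α) and (β) on an open set.

*Step 2: differentiation in the filters.* Work near a pair $(A,x)$, $x\in M$, at which $C(A)$ has rank $j$ on $T_xM$ and $C(A)x\ne0$. Use local product coordinates $(A,c,y)$, where $c=C(A)x\neq0$ and $y$ ranges over a ball. By (β), $f(Ax)$ does not depend on $y$. Thus $f(Ax)=g(A,C(A)x)$ with $g$ analytic. Differentiating in the entry $A_{ab}$ at fixed $x$ gives

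$$(\partial_af)(Ax)\,x_b=\frac{\partial g}{\partial A_{ab}}(A,c)+\Big\langle\nabla_cg(A,c),\frac{\partial C}{\partial A_{ab}}x\Big\rangle. \tag{15}$$

Fix $(A,c)$. Let $Y$ be the connected fibre parametrized by $y$, and let $\mathcal L$ be the finite-dimensional space of restrictions to $Y$ of linear functions of $x$. Since $c\ne0$, $\mathcal L$ contains the constants. So the right side of (15) belongs to $\mathcal L$.

It follows that multiplication by $(\partial_af)(Ax)$ maps $\mathcal L$ into itself. All powers of this function then lie in $\mathcal L$, so it satisfies a nonzero polynomial equation. Being continuous, it is constant on $Y$.

Thus $(\partial_af)(Ax)$ is also independent of $y$, and the argument can be repeated with $\partial_af$ in place of $f$. By induction, every partial derivative of $f$, evaluated at $Ax$, is constant on $Y$. If $e$ is tangent to $Y$ at $x$, the derivative of $f$ along $Ae$ therefore has zero Taylor series at $Ax$. It vanishes identically, so $Ae=0$. We have shown that, on an open set of pairs $(A,x)$,

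$$T_xM\cap\ker C(A)\subset T_xM\cap\ker A.$$

*Step 3: general position.* Shrink this set to a product $O_1\times O_2$ on which $A$ has rank $m$ on $T_xM$, with $O_2$ relatively compact in $M$. Comparing dimensions shows that $j=m$ and that the two kernels coincide. Hence $C(A)x$ is locally constant on the fibres of $A$ in $O_2$, and takes only countably many values on each.

The volume measure of $O_2$ satisfies (3) and charges no hyperplane. By lemma 1 and theorem 2, for almost every $A\in O_1$ its slices charge no proper flat. So $C(A)$ vanishes on $\ker A$. The two matrices then have the same row space, which contradicts (α). □

### A.3. The estimator

*Proof of theorem 6.* By conditioning, we may treat the stimuli as deterministic, with (2) holding at $n$ and at $N$ with a fixed constant. Put $\varepsilon_i=s_i-F(x_i)$, and fix $R_0$ with $(K,F)\in\mathcal M_{R_0}$.

We use one observation twice. Suppose that $(K,G)\in\mathcal M_{R_0}$ and $G=F$ on $\mathrm{supp}\,p$. Then $\nabla G=\nabla F$ Lebesgue-almost everywhere on $\mathrm{supp}\,p_K$. By (c), therefore,

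$$\text{for $p$-almost every }x,\quad\nabla G(z)=\nabla F(z)\ \text{ or }\ u=\bar u(z). \tag{16}$$

*Step 1: fit controls the angle.* We claim that

$$\mathrm{Error}(V)\leqslant C\|G-F\|_{L^2(p)}\qquad\text{for all }(V,G)\in\mathcal M_{R_0}. \tag{17}$$

If not, take a sequence $(V_\nu,G_\nu)$ along which $\|G_\nu-F\|/\mathrm{Error}(V_\nu)\to0$. By compactness and (a), we may assume that it converges to some $(K,G)$ with $G=F$ on $\mathrm{supp}\,p$. Write $V_\nu=K_{B_\nu}$, and assume also that $B_\nu/|B_\nu|\to B$.

Draw $x=(z,u)$ and $x'=(z,u')$ from $p$, conditionally independently given $z$. Since $\nabla G_\nu$ takes values in $K_{B_\nu}$, integration along the segment from $x'$ to $x$ gives, uniformly,

$$\frac{G_\nu(x)-G_\nu(x')}{|B_\nu|}\to\langle\nabla G(z),B(u-u')\rangle.$$

By (16) and (b), the limit has positive mean square. But $F(x)=F(x')$, so the left side has $L^2$ norm at most $2\|G_\nu-F\|/|B_\nu|$, which tends to zero. This contradiction proves (17).

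*Step 2: the global step.* Partition $\mathbb B$ into $O(\eta^{-d})$ cells of diameter $\eta$. The supremum of $|n^{-1}\sum_{i\leqslant n}\varepsilon_i\psi(x_i)|$, over $\psi$ with $|\psi|\leqslant1$ and $\mathrm{Lip}(\psi)\leqslant1$, has mean at most $\eta+C(n\eta^d)^{-1/2}$. Take $\eta=n^{-1/(d+2)}$.

Together with (2), this shows that the squared error in (7) at $G$, minus its value at $F$, equals

$$\|G-F\|_{L^2(p)}^2+(R+R_0)\,O_P(N^{-\kappa/2}),$$

uniformly in $R$ and in $(V,G)\in\mathcal M_R$. Hence, with probability tending to one, the minimizer has $R\leqslant R_0$ and $\|\tilde G-F\|^2\leqslant R_0N^{-\kappa/3}$. By (17), $\mathrm{Error}(\tilde K)=O(N^{-\kappa/6})=o(\delta)$.

The later spikes are independent of the global step. It therefore suffices to treat an arbitrary deterministic sequence $(\tilde K,\tilde G)$ with these properties. By passing to subsequences, we may assume that $\tilde G\to G$ in $C^1$, with $G$ as in (16). We identify $\tilde K,\tilde K^\perp$ with $K,K^\perp$ by a rotation within $O(\delta)$ of the identity. Then, uniformly for $x\in\mathbb B$ and $|B|\leqslant\delta$,

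$$|\tilde z-z|+|\tilde u-u|+|z_B-z|=O(\delta)=o(h). \tag{18}$$

The empirical distribution of $x_{n+1},\dots,x_N$ is within $o(h)$ of $p$ in $d_W$.

*Step 3: the residual regressors.* Fix $0<\epsilon<1$. Choose a Lipschitz map $\varphi:K\to K^\perp$ with $|\varphi|\leqslant1$ and $\|\varphi-\bar u\|_{L^2(p_K)}\leqslant\epsilon$. Put $Z^\varphi=\nabla F(z)(u-\varphi(z))^t$. We claim that

$$\limsup_{N\to\infty}\ \sup_{|B|\leqslant\delta}\|Z_B-Z^\varphi\|_N\leqslant C\epsilon^{1/2}, \tag{19}$$

with $C$ independent of $\epsilon$.

Put $\xi=\nabla G(z)(u-\varphi(z))^t$. By (18), a continuous function of $z$ is uniformly within $o(1)$ of a function which is constant over each cube, and such functions lie in every $\mathcal S_B$. Hence $\|Z_B-(1-\Pi_B)\xi\|_N\to0$ uniformly in $B$. By (16), $\limsup\|\xi-Z^\varphi\|_N\leqslant C\epsilon$. It remains to bound $\Pi_B\xi$.

Consider one entry of $\xi$, still denoted by $\xi$, and let $C_0=2R_0$, so that $|\xi|\leqslant C_0$. For $\sigma\in\mathcal S_B$, let $[\sigma]$ be its truncation to $[-C_0,C_0]$. Truncation can only reduce the distance to $\xi$, so

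$$\|\Pi_B\xi\|_N^2=\|\xi\|_N^2-\min_{\sigma\in\mathcal S_B}\|\xi-\sigma\|_N^2\leqslant2\sup_{\sigma\in\mathcal S_B}(\xi,[\sigma])_N. \tag{20}$$

Fix a small $\eta>0$. Take a partition of unity $(\chi_j)$ on the unit ball of $K$, subordinate to balls of radius $\eta h$ with bounded overlap, and with $\mathrm{Lip}(\chi_j)\leqslant C/(\eta h)$. Call a ball *bad* if $[\sigma]$ oscillates by more than $\epsilon$ on the part of $\mathbb B$ lying over it.

By (18) and the intermediate value theorem, a bad ball lies within $C\eta h$ of one of two sets. The first is the union of the cube boundaries. The second is the set on which the nonconstant polynomial of its cube takes a value in $\epsilon\mathbb Z\cap[-C_0,C_0]$. We use the following bound of Wongkew (1993): the $\eta$-neighbourhood of the zero set of a nonzero polynomial of degree less than $r$ meets a unit cube in volume at most $C(m,r)\eta$. Rescaling each cube shows that the bad balls cover a volume of at most $C\eta/\epsilon$, uniformly in $B$ and $\sigma$.

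Let $\chi$ be the sum of the $\chi_j$ over the bad balls. Let $\psi=\sum_jc_j\chi_j$, where $c_j$ is a value taken by $[\sigma]$ over the $j$th ball. Then

$$\big|[\sigma](x)-\psi(z)\big|\leqslant\epsilon+2C_0\chi(z)\qquad(x\in\mathbb B).$$

Both $\psi$ and $\chi$ have Lipschitz constant at most $C/(\eta h)$, so empirical averages involving them may be replaced by $p$-integrals. Uniformly in $B$ and $\sigma$,

$$(\xi,[\sigma])_N\leqslant\int w\,\xi\,\psi\,\mathrm dp+C\epsilon+C\int|\xi|\,\chi\,\mathrm dp+o(1).$$

Conditioning on $z$ bounds the first integral by $C\epsilon$. In the last integral, the singular part of $p_K$ contributes at most $C\epsilon$, because $u=\bar u$ there. The absolutely continuous part contributes at most $\epsilon$ once $\eta$ is small enough, by the volume bound. With (20), this proves (19).

Letting $\epsilon\to0$ in (19) gives, uniformly for $|B|\leqslant\delta$,

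$$J(B)\to I,\qquad(Z_B,\nabla F\,u^t)_N\to I,\qquad\|Z_B-Z_0\|_N\to0. \tag{21}$$

For the middle limit, note that $\nabla F\,u^t-Z^\varphi$ is a continuous function of $z$, and is therefore asymptotically orthogonal to $Z_B$.

The Lindeberg theorem applies to $N^{1/2}(Z^\varphi,\varepsilon)_N$, whose summands are bounded. By (19), this differs from $N^{1/2}(Z_0,\varepsilon)_N$ by a centred term of limiting variance at most $C\epsilon$. Hence

$$N^{1/2}(Z_0,\varepsilon)_N\Rightarrow\mathcal N(0,I). \tag{22}$$

*Step 4: the local step.* Let $B_0$ be the coordinate of $K$ relative to $\tilde K$, so that $|B_0|=o(\delta)$. Regard $z_B$ as a point of $\tilde K\subset X$. Since $x-z_{B_0}\in K^\perp$, we have $F(x)=F(z_{B_0})$, and so

$$F(x)=F(z_B)+\langle\nabla F(x),(B_0-B)\tilde u\rangle+O(|B-B_0|^2).$$

By Taylor's theorem, $F(z_B)$ is within $O(h^r)=o(N^{-1/2})$ of an element of $\mathcal S_B$, to which $Z_B$ is orthogonal. So (21) gives, uniformly for $|B|\leqslant\delta$,

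$$S(B)=(Z_B,\varepsilon)_N+(I+o(1))(B_0-B)+o(N^{-1/2}). \tag{23}$$

For lattice points put $t_B=N^{1/2}|B-B_0|$, and let $\lambda>0$ be the least eigenvalue of $I$. Hoeffding's inequality gives

$$\Pr\big(N^{1/2}|(Z_B,\varepsilon)_N|>\lambda t_B/2\big)\leqslant Ce^{-ct_B^2}.$$

The sum of these bounds over $t_B\geqslant t$ tends to zero as $t\to\infty$, uniformly in $N$. Outside the union of these events, (23) gives $N^{1/2}|S(B)|\geqslant\lambda t/4$ at all such points, for large $N$. At the lattice point nearest $B_0$, on the other hand, $N^{1/2}|S|=O_P(1)$. Therefore $t_{B^*}=O_P(1)$.

For fixed $t$, boundedly many lattice points have $t_B\leqslant t$. At each of them $N^{1/2}(Z_B-Z_0,\varepsilon)_N\to0$ in probability, by (21). Substituting in (23) gives

$$N^{1/2}\big(B^*+J(B^*)^{-1}S(B^*)-B_0\big)=I^{-1}N^{1/2}(Z_0,\varepsilon)_N+o_P(1). \tag{24}$$

The change to coordinates relative to $K$ takes $B_0$ to zero, and its derivative tends to the identity. So (22) and (24) prove (8).

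*Step 5: local alternatives.* For a polynomial map $\varphi$, uniformly on $\mathbb B$,

$$F_{B,\varphi}=F+\langle\nabla F(z),B(u-\varphi(z))\rangle+O(|B|^2). \tag{25}$$

Let $I_\varphi$ be defined by (5) with $\varphi$ in place of $\bar u$. The log likelihood ratio of $F_{B_N,\varphi}$ to $F$ is then

$$N^{-1/2}\sum_{i\leqslant N}w(z_i)\,\varepsilon_i\,\langle Z^\varphi(x_i),B\rangle-\tfrac12I_\varphi(B)+o_P(1). \tag{26}$$

By the approximation used for (22), this is asymptotically jointly normal with (24). Their limiting covariance is $I^{-1}IB=B$, because $u-\bar u$ has conditional mean zero. Le Cam's third lemma gives the assertion about alternatives. The proof for the analytic version is identical. □

*Proof of theorem 7.* Condition (c) of theorem 6 holds for almost every $K$, by lemma 1. Conditions (a) and (b), in the appropriate version, are supplied by theorem 5 in case (i) and by theorem 4 in case (ii). □

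### A.4. Lower bounds

*Proof of theorem 8.* For fixed $\varphi$ and small $B$, the model $F_{B,\varphi}$ belongs to $\mathcal F$. Polynomials are dense in $L^2(p_K)$, so $I_\varphi$ can be made arbitrarily close to $I$.

(i) By (26), each submodel (4) is locally asymptotically normal with information $I_\varphi$. The local asymptotic minimax theorem (van der Vaart and Wellner 1996, theorem 3.11.5) bounds the limiting maximal risk below by the mean of $\ell$ under $\mathcal N(0,I_\varphi^{-1})$. Now let $I_\varphi\to I$.

(ii) Choose $B$ of operator norm $3t$ with $I(B)=0$. For large $N$, the subspaces of $F$ and $F_{N^{-1/2}B,\varphi}$ are more than $2tN^{-1/2}$ apart. By (25), the Kullback–Leibler divergence between the two laws of the spikes, given the stimuli, is at most $I_\varphi(B)+o(1)$. A suitable $\varphi$ makes this, and hence their total variation distance $\tau$, as small as we wish. Under at least one of the two models, any estimator errs by more than $tN^{-1/2}$ with probability at least $(1-\tau)/2$.

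(iii) If $\dim p<m$, every projection $p_K$ is singular. By lemma 1, for almost every $K$ we have $u=\bar u(z)$ almost surely, and so $I=0$. □
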